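# Sample Complexity of Transfer Learning: A Characterization for Every Pretrained Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal transport model of transfer learning, the target regression function is a source model composed with the optimal map between the two input distributions. For $\mathcal C^\alpha$ densities and a Lipschitz source model, Cao, Guo, Tang and Wang bound the error from $m$ samples by a multiple of $\kappa_m=m^{-(\alpha+1)/(2\alpha+d)}$. We determine the minimax risk for every class of bounded measurable source models on the torus of dimension $d\ge3$. With $m$ unlabeled and $k\le m$ labeled target samples, it is the risk of learning the class with no domain shift, plus an explicit measure of the sensitivity of its members to small translations. The bounds match up to one logarithmic factor and a constant factor in $k$, uniformly over all classes. In particular, the optimal error for transferring a model $f$ without labels is, up to constants, the $L^2$ modulus of continuity of $f$ at $\kappa_m$. We derive exact rates for Hölder models, hard classifiers and discontinuous output maps.

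## I. Introduction

Transfer learning reuses a model trained on one task to solve another with little data. A basic question is how the amount of new data depends on the model being reused.

The authors of [1] study this question when the target regression function has the form $g\circ f_S^*\circ T$. Here $f_S^*$ is the pretrained model, and $T$ and $g$ are optimal transport maps between the input laws and the output laws. They obtain the $L^2$ rate
$$\kappa_m=m^{-\frac{\alpha+1}{2\alpha+d}},\qquad d\ge 3.$$
They conclude that transfer is governed by the smoothness $\alpha$ of the data rather than that of the model, and so should be most useful for complex, non-smooth networks. Their theorem, however, requires $f_S^*$ and $g$ to be Lipschitz. It excludes hard classifiers, its constant can grow exponentially with the depth of a network, and it has no accompanying lower bound. This leaves open the sample complexity for the models that motivate the theory.

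**Transfer learning and sample complexity.** Minimax rates are known under covariate shift and posterior drift [2], [3], and for smooth corrections of a black-box predictor [4]. Those models do not involve an unknown deformation of the input. For regression with composite functions, the authors of [5], [6], [7] obtain rates in terms of the Hölder exponents of the factors. The authors of [8] treat sets with smooth boundaries. The exponents of $k$ in our Corollary IV.2 are familiar from these works, which concern smoothness classes rather than an arbitrary given model.

**Statistical optimal transport (OT).** OT was introduced to domain adaptation in [9]. The rate $\kappa_m$ for smooth OT maps is due to [10], [11]; see also [12]. The authors of [13] obtain rates for non-smooth maps. These results bound an integrated error of the map, which is too coarse after composition with an arbitrary measurable function. The closest pointwise result is the central limit theorem of [14], which assumes smoother densities.

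**Our work.** We allow any class $\mathcal F$ of bounded measurable source models. It may consist of one frozen network, one network with unknown output map, or all fine-tunings of a network. Theorem III.1 gives upper and lower bounds on the minimax risk, with constants independent of $\mathcal F$. It has the following consequences.

- Without labels, the rate $\kappa_m$ is attainable if and only if the pretrained model lies in the Sobolev space $H^1$. The relevant constant is its root mean square gradient.
- For a model of smoothness $p\le1$, the exponent in high dimension is approximately $p(\alpha+1)/d$, compared with $p/d$ for direct learning. Transfer therefore multiplies the smoothness of the model by $\alpha+1$.
- For hard classifiers with Lipschitz boundary, matching the input distributions alone is suboptimal by a power of $m$ when labels are available.
- If the output map of [1] is not assumed Lipschitz, the rate changes and has three regimes.

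**Organization of the paper.** Section II sets up the problem and proves two preliminary results. Section III contains the main theorem. Section IV evaluates it on examples.

**Notations.**

- $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge3$. The number $\alpha>0$ is not an integer, and $s=\alpha+1$.
- $\|\cdot\|$ is the norm of $L^2(\mathbb T^d)$. For a random vector, $\|Z\|_{(r)}=(\mathbb E|Z|^r)^{1/r}$.
- $\mathcal P^\beta(M)$ is the set of probability densities $\mu\ge1/M$ on $\mathbb T^d$ with $\|\mu\|_{\mathcal C^\beta}\le M$.
- $\mathcal D_j$ is the partition of $\mathbb T^d$ into dyadic cubes of side $2^{-j}$. The cubes $2B$ and $3B$ are concentric dilates of $B$.
- Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $(d,\alpha,M)$ and on displayed subscripts. We take $m\ge m_0(d,\alpha,M)$.

## II. Problem Setting and Preliminary Analysis

Fix a source density $\nu\in\mathcal P^\alpha(M/2)$ and a nonempty class $\mathcal F$ of Borel functions $\mathbb T^d\to[0,1]$. We work on the torus because it is the setting of the map estimation theorem of [11] on which [1] relies. Labels carry independent standard Gaussian noise. Since all input densities are bounded above and below, $\|\cdot\|$ is equivalent to the $L^2$ norm under any of them.

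### A. Nonparametric Estimation in Direct Learning

With $n$ labels, the minimax squared error over $p$-smooth regression functions has order $n^{-2p/(2p+d)}$ [15]. For our class, define
$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2,$$
where $\hat f$ observes $(Z_i,f(Z_i)+\varepsilon_i)_{i\le n}$ with independent $Z_i\sim\nu$. This is the risk in the absence of domain shift. It vanishes when $\mathcal F$ is a single model.

The following lemma, in the spirit of Le Cam and Birgé [16], turns a good learner into a sparse net.

**Lemma II.1.** *Let $n\ge0$ and $\eta^2=2R_n(\mathcal F)$. There is a finite set $\mathcal N\subset\mathcal F$, within distance $3\eta$ of every member of $\mathcal F$, such that for all $G\in L^2$ and $f_0\in\mathcal N$,*
$$\sum_{f\in\mathcal N}e^{-4Mn\|f-G\|^2}\le4,\qquad \sum_{f\in\mathcal N}\|f-f_0\|^2e^{-Mn\|f-f_0\|^2}\le16\eta^2.\tag{2.1}$$

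*Proof.* The laws $P_f$ of the data are mutually absolutely continuous. So if $\eta=0$, all members of $\mathcal F$ agree almost everywhere, and a singleton suffices.

Otherwise, choose $\hat f$ with maximal risk at most $\eta^2$. Let $\mathcal N$ be a maximal subset of $\mathcal F$ with pairwise distances greater than $3\eta$. The events $A_f=\{\|\hat f-f\|\le\sqrt2\eta\}$, $f\in\mathcal N$, are disjoint, and $P_f(A_f)\ge1/2$. By Cauchy–Schwarz and the inequality $e^x\le1+2x$ on $[0,1]$,
$$\tfrac14\le P_{f_0}(A_f)\Big(\int e^{(f-f_0)^2}\nu\Big)^n\le P_{f_0}(A_f)\,e^{Mn\|f-f_0\|^2}.$$
Summing gives $\sum_fe^{-Mn\|f-f_0\|^2}\le4$, so $\mathcal N$ is finite. If $f_0$ is nearest to $G$, then $\|f-f_0\|\le2\|f-G\|$, which gives the first bound. For the second, use $\|\hat f-f_0\|\ge\|f-f_0\|/2$ on $A_f$, together with $\mathbb E_{f_0}\|\hat f-f_0\|^2\le\eta^2$. ∎

### B. Transfer Learning via Optimal Transport

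Let $T_{\mu,\nu}$ be the OT map from $\mu$ to $\nu$ for the quadratic cost, identified with its lift to $\mathbb R^d$. We use Caffarelli's regularity theory in its periodic form.

**Theorem II.2** ([17]; see [11, Section 2.2]). *Let $\beta>0$ be a non-integer and $\mu_0,\mu_1\in\mathcal P^\beta(M)$. Then $T=T_{\mu_0,\mu_1}=\mathrm{id}+\nabla u$ with $u$ periodic, and*
$$\|\nabla u\|_{\mathcal C^{\beta+1}}\le C_\beta,\qquad C_\beta^{-1}I\preceq DT\preceq C_\beta I,\qquad \mu_1(T)\det DT=\mu_0.$$
*Its inverse is $T_{\mu_1,\mu_0}$. Conversely, if $u$ is periodic and $|x|^2/2+u$ is convex, then $\mathrm{id}+\nabla u$ is the OT map from $\mu_0$ to its image.*

**Assumption II.3.** The target input density $\mu$ lies in $\mathcal P^\alpha(M)$, and the target regression function is $f_T^*=f\circ T$, where $T=T_{\mu,\nu}$ and $f\in\mathcal F$. We observe $m$ unlabeled inputs from $\mu$, and $k$ further pairs $(X_i,Y_i)$ with $X_i\sim\mu$ and $Y_i=f_T^*(X_i)+\varepsilon_i$. All observations are independent, and $0\le k\le m$.

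One-dimensional OT maps are nondecreasing, so the structure of [1] corresponds to $\mathcal F=\{g\circ f_S^*: g\text{ nondecreasing}\}$. The minimax risk of transfer is
$$\mathcal M_{m,k}(\mathcal F)=\inf_{\hat F}\ \sup_{\mu\in\mathcal P^\alpha(M),\,f\in\mathcal F}\mathbb E\|\hat F-f\circ T_{\mu,\nu}\|^2.$$
The estimator may know $\nu$. The risk with exactly $m$ labeled pairs and no other target data lies between $\mathcal M_{m,m}$ and $\mathcal M_{\lfloor m/2\rfloor,\lfloor m/2\rfloor}$.

An arbitrary model can concentrate its variation anywhere. We therefore need to estimate $T$ at the optimal rate at each point.

**Proposition II.4.** *From $m$ samples of $\mu$ and $m$ samples of $\nu$, one can construct $\hat T$, with $\hat T-\mathrm{id}$ periodic, such that for every $r<\infty$,*
$$\sup_x\|\hat T(x)-T(x)\|_{(r)}\le C_r\kappa_m.$$

*Proof.* Set $\beta=\min(\alpha,1)/2$ and choose $M_1$ with $\mathcal P^\alpha(M)\subset\mathcal P^\beta(M_1/2)$. We may assume $r>d/\beta$. Put $w_j(z)=2^{jd}(1+2^j|z|)^{-d-1}$, where $|z|$ is the distance to $0$ on the torus. Then $\int w_j\le C$ and $\sum_{j\ge0}w_j(z)\le C|z|^{-d}$.

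*A deterministic estimate.* Let $\mu,\mu',\nu'\in\mathcal P^\beta(M_1)$. Suppose that $\mu'-\mu=\sum_{j\ge0}e_j$ uniformly, where $e_j$ has frequencies of size between $2^{j-1}$ and $2^{j+1}$. We claim that
$$|T_{\mu',\nu'}(x)-T_{\mu,\nu'}(x)|\le C_r\sum_j2^{-j}\big((w_j*|e_j|)(x)+\|e_j\|_{L^r}\big).\tag{2.2}$$

Write $\nabla\psi=T_{\mu',\nu'}-T_{\mu,\nu'}$ and $T_t=T_{\mu,\nu'}+t\nabla\psi$. For smooth data, Piola's identity gives
$$\partial_t[\nu'(T_t)\det DT_t]=\operatorname{div}[\nu'(T_t)\operatorname{cof}(DT_t)\nabla\psi].$$
Integrating in $t$ and passing to the limit from smooth approximations, we obtain the weak equation
$$\operatorname{div}(A\nabla\psi)=\mu'-\mu,\qquad A=\int_0^1\nu'(T_t)\operatorname{cof}(DT_t)\,dt.$$
By Theorem II.2, $A$ is symmetric, uniformly elliptic and bounded in $\mathcal C^\beta$. For such coefficients, $\operatorname{div}(A\nabla\psi)=\operatorname{div}H$ implies $\|\nabla\psi\|_{L^r}\le C_r\|H\|_{L^r}$, by the interior $L^r$ estimate [18, Chapter 7] and the energy estimate. Taking $H=\sum_j\nabla\Delta^{-1}e_j$ yields
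$$\|\nabla\psi\|_{L^r}\le C_r\sum_j2^{-j}\|e_j\|_{L^r}.\tag{2.3}$$

Now fix $x$, and let $L=\operatorname{div}(A(x)\nabla\,\cdot)$ be the operator with coefficients frozen at $x$. Then
$$\nabla\psi=\nabla L^{-1}(\mu'-\mu)+\nabla L^{-1}\operatorname{div}\big((A(x)-A)\nabla\psi\big).$$
The two operators are Fourier multipliers, smooth away from zero and homogeneous of degrees $-1$ and $0$. Their smooth localizations to frequency $2^j$ have kernels bounded by $C2^{-j}w_j$ and $Cw_j$, uniformly in $A(x)$. At $x$, the first term is thus at most $C\sum_j2^{-j}(w_j*|e_j|)(x)$. The second is at most
$$C\int|x-y|^{\beta-d}|\nabla\psi(y)|\,dy\le C_r\|\nabla\psi\|_{L^r}.$$
Together with (2.3), this proves (2.2).

*Estimating $\mu$.* Let $Q_j$, $j\ge0$, be smooth Littlewood–Paley blocks summing to the identity on nonzero frequencies. With $\mu_m$ the empirical measure, put $\tilde\mu=1+\sum_{j\le J}Q_j\mu_m$, where
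$$J=\lceil\log_2m/(2\alpha+d)\rceil,\qquad 2^{-Js}\asymp\kappa_m.\tag{2.4}$$
Then $\tilde\mu-\mu=\sum_je_j$, with $e_j=Q_j(\mu_m-\mu)$ for $j\le J$ and $e_j=-Q_j\mu$ for $j>J$. Rosenthal's inequality and Hölder regularity give, respectively,
$$\sup_y\|e_j(y)\|_{(r)}\le C_r(2^{jd}/m)^{1/2}\quad(j\le J),\qquad \|e_j\|_\infty\le C2^{-j\alpha}\quad(j>J).$$
Since $d\ge3$, Minkowski's inequality bounds the $\|\cdot\|_{(r)}$ norm of the right side of (2.2) by $C_r\kappa_m$.

Let $\hat\mu=\tilde\mu$ if $\tilde\mu\in\mathcal P^\beta(M_1)$, and $\hat\mu=1$ otherwise. For large $q$, Bernstein's inequality for band-limited functions gives
$$\|\tilde\mu-\mu\|_{\mathcal C^\beta}\le C\sum_j2^{j(\beta+d/q)}\|e_j\|_{L^q}.$$
The right side has $\|\cdot\|_{(q)}$ norm at most $C_q2^{-J(\alpha-\beta-d/q)}$. By Markov's inequality, $\mathbb P(\hat\mu\ne\tilde\mu)$ decays faster than any power of $m$. Since the displacements of the maps are bounded,
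$$\sup_x\|T_{\hat\mu,\nu'}(x)-T_{\mu,\nu'}(x)\|_{(r)}\le C_r\kappa_m\qquad\text{for every }\nu'\in\mathcal P^\beta(M_1).\tag{2.5}$$

*Estimating $\nu$.* Construct $\hat\nu$ in the same way from the independent source sample, and set $\hat T=T_{\hat\mu,\hat\nu}$. For $y=T_{\hat\mu,\nu}(x)$, the Lipschitz bound on $\hat T$ gives
$$|\hat T(x)-y|\le C|T_{\nu,\hat\mu}(y)-T_{\hat\nu,\hat\mu}(y)|.$$
Apply (2.5) to the source sample, conditionally on $\hat\mu$, and use the triangle inequality. ∎

## III. Sample Complexity of Transfer Learning

A $\mathcal C^s$ deformation localized near a cube of side $\ell$ can move it by about $\ell^s$. Accordingly, for $B\in\mathcal D_j$ define
$$V_f(B)=\max_{|z|\le2^{-js}}\int_B|f(y+z)-f(y)|^2\,dy,\qquad \Sigma_j(f)=\sum_{B\in\mathcal D_j}\min\Big\{V_f(B),\frac1k\Big\},$$
with $1/0=\infty$. These quantities depend on the source model and not on the target task. The truncation at $1/k$ has the same form as the ideal risk of [19].

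Let $J$ be as in (2.4), and put $J'=\max\{J,\lceil\log_2(k\vee1)/d\rceil\}$.

**Theorem III.1.** *Under Assumption II.3, for every class $\mathcal F$,*
$$c\Big(R_k(\mathcal F)+\sup_{f\in\mathcal F}\max_{J\le j\le J'}\Sigma_j(f)\Big)\le\mathcal M_{m,k}(\mathcal F)\le C\Big(R_{\lfloor k/C\rfloor}(\mathcal F)+\sup_{f\in\mathcal F}\sum_{j=J}^{J'}\Sigma_j(f)\Big),\tag{3.1}$$
*where $c$ and $C$ depend only on $(d,\alpha,M)$.*

*If $f_T^*:\mathbb T^d\to[0,1]$ is instead an arbitrary Borel function, the estimator attaining the upper bound incurs an additional risk of at most $C\inf_{f\in\mathcal F}\|f_T^*-f\circ T\|^2$.*

*Proof.* We will repeatedly split a translation into $n$ equal steps. For a measurable set $O$, with $[0,z]$ denoting a segment, this gives
$$\int_O|f(y+z)-f(y)|^2dy\le n^2\int_{O+[0,z]}|f(y+z/n)-f(y)|^2dy.\tag{3.2}$$

**Part (a): the lower bound.** Taking $\mu=\nu$ gives $\mathcal M_{m,k}\ge R_k$.

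Now fix $f\in\mathcal F$ and $j\ge J$, and put $\ell=2^{-j}$. Sort the cubes of $\mathcal D_j$ by their indices modulo $4$. One of the resulting families, $\mathcal B$, carries at least a fraction $4^{-d}$ of $\Sigma_j(f)$. The cubes $3B$, $B\in\mathcal B$, are disjoint.

Let $x_B$ be the center of $B$, and let $z_B$ attain $V_f(B)$. Let $\chi_B$ be a rescaled copy of a fixed smooth cutoff, equal to $1$ on $2B$ and supported in the interior of $3B$. For a small constant $a$ with $1/a\in\mathbb N$, set
$$h_B(x)=a\nabla\big(\chi_B(x)\,z_B\cdot(x-x_B)\big),\qquad \theta_B(t)=\int|f(x+th_B(x))-f(x)|^2dx.$$
Then $\|D^ih_B\|_\infty\le C_ia\ell^{s-i}$, and $h_B=az_B$ on $2B$. Since $\ell^s\le\ell/2$, (3.2) gives $\theta_B(1)\ge a^2V_f(B)$.

The maps $\mathrm{id}+th_B$, $0\le t\le1$, are uniformly bi-Lipschitz. Approximating $f$ in $L^2$ by continuous functions therefore shows that $\theta_B$ is continuous. As $\theta_B(0)=0$, there is $t_B\in[0,1]$ with
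$$\theta_B(t_B)=a^2\min\{V_f(B),1/k\}.$$

For $\sigma\in\{0,1\}^{\mathcal B}$, define
$$T_\sigma=\mathrm{id}+\sum_B\sigma_Bt_Bh_B,\qquad \mu_\sigma=\nu(T_\sigma)\det DT_\sigma.$$
The supports are disjoint, so $\|T_\sigma-\mathrm{id}\|_{\mathcal C^s}\le Ca$. For small $a$, it follows that $\mu_\sigma\in\mathcal P^\alpha(M)$ and, by Theorem II.2, that $T_\sigma=T_{\mu_\sigma,\nu}$.

Flipping $\sigma_B$ changes $\mu_\sigma$ and $f\circ T_\sigma$ only on $3B$. The density changes by at most
$$C\big((a\ell^s)^{\alpha\wedge1}+a\ell^\alpha\big)\le Ca^{\alpha\wedge1}\ell^\alpha.$$
The regression function changes by $\theta_B(t_B)$ in squared norm. The Kullback–Leibler divergence between the two data laws is therefore at most
$$C(m+k)a^{2(\alpha\wedge1)}\ell^{2\alpha+d}+Ck\,\theta_B(t_B)\le Ca^{2(\alpha\wedge1)}.$$
Choose $a$ so that this is at most $1/2$. Assouad's lemma [20, Chapter 2] gives $\mathcal M_{m,k}\ge c\sum_B\theta_B(t_B)\ge c\,\Sigma_j(f)$.

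**Part (b): a random perturbation of $\hat T$.** We construct one prior on maps that serves every $f$.

Let $\phi_B$, $B\in\mathcal D_j$, be periodized tensor Daubechies scaling functions of regularity greater than $s$, normalized so that $\sum_{B\in\mathcal D_j}\phi_B=1$. We use the following standard properties [21, Chapter 4]. Their supports have diameter at most $K_02^{-j}$ and bounded overlap. The functions $2^{jd/2}\phi_B$ are orthonormal, and their spans increase with $j$. Finally, with $c_B(v)=2^{jd}\int v\phi_B$ and $P_jv=\sum_{B\in\mathcal D_j}c_B(v)\phi_B$,
$$\|P_jv-v\|_\infty+2^{-j}\|D(P_jv-v)\|_\infty\le C2^{-js}\|v\|_{\mathcal C^s}.\tag{3.3}$$

Compute $\hat T$ from the unlabeled data by Proposition II.4. Given vectors $\xi_B\in\mathbb R^d$, set
$$W_{J-1}=P_J(\hat T-\mathrm{id}),\qquad W_j=W_{j-1}+2^{-js}\sum_{B\in\mathcal D_j}\xi_B\phi_B\quad(J\le j\le J'+1).$$
Write $W=W_{J'+1}$, and let $C_0$ be twice the constant $C_\alpha$ of Theorem II.2. Put $S_\xi=\mathrm{id}+W$ if its derivative everywhere has norm at most $C_0$ and symmetric part at least $I/C_0$. Otherwise put $S_\xi=\mathrm{id}$. In either case $S_\xi$ is a uniformly bi-Lipschitz diffeomorphism of $\mathbb T^d$, so
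$$\|G\circ S_\xi\|\asymp\|G\|\qquad\text{for all }G\in L^2.\tag{3.4}$$
Let $\pi$ be the law under which the $\xi_B$ are independent standard Gaussian vectors.

*Claim. Fix $\mu$ and $f$, and write $\Sigma(f)=\sum_{j=J}^{J'}\Sigma_j(f)$. There is a law $\rho$ for $\xi$, depending on $(\mu,f,\hat T)$, such that*
$$\mathbb E\int\|f\circ S_\xi-f\circ T\|^2d\rho(\xi)\le C\Sigma(f),\qquad \mathbb E\,\mathrm{KL}(\rho\|\pi)\le Ck\Sigma(f).\tag{3.5}$$
*If $\Sigma(f)<1/k$, one can take $\rho=\pi$.*

*Construction of $\rho$.* Call a cube *heavy* if $V_f(B)>1/k$. There are at most $k\Sigma_j(f)$ heavy cubes in $\mathcal D_j$. The parent of a heavy cube is heavy. There are none at levels $j\ge J'$, because $V_f(B)\le2^{-jd}$.

For $j\ge J$, let $E_j$ be the preimage under $T$ of the union of the heavy cubes of $\mathcal D_j$. Let $U_j$ be its closed $K2^{-j}$-neighborhood, where the constant $K$ exceeds $K_0$ and $\operatorname{Lip}(T^{-1})$. Put $U_{J-1}=\mathbb T^d$. The sets $U_j$ decrease, and $U_{J'}=\emptyset$.

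Call $B\in\mathcal D_j$ *active* if the support of $\phi_B$ meets $U_j$. There are at most $Ck\Sigma_j(f)$ active cubes at level $j$. Since $K\ge K_0$,
$$B\in\mathcal D_j\text{ active}\quad\Longrightarrow\quad\operatorname{supp}\phi_B\subset U_{j-1}.\tag{3.6}$$

Let $v=T-\mathrm{id}$, and let $\zeta_B$ be standard Gaussian vectors, independent of each other and of the data. Define, one level at a time,
$$\xi_B=\zeta_B+b_B,\qquad b_B=\mathbf 1_{\{B\text{ active}\}}\,2^{js}c_B(v-W_{j-1}),\qquad B\in\mathcal D_j.$$
Let $\rho$ be the conditional law of $\xi$ given $\hat T$. In the rest of Part (b), moments are taken over both $\hat T$ and $\zeta$.

*The divergence.* For active $B\in\mathcal D_j$, orthogonality gives $c_B(W_j)=c_B(v)+2^{-js}\zeta_B$. Also $W_j=P_jW_j$. Hence on $U_j$,
$$W_j=P_jv+2^{-js}\sum_{B\in\mathcal D_j}\zeta_B\phi_B.$$
By (3.3), it follows that
$$\|W_j(x)-v(x)\|_{(r)}\le C_r2^{-js}\qquad(x\in U_j).\tag{3.7}$$
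This also holds for $j=J-1$, by Proposition II.4, Minkowski's inequality and (3.3). Combining (3.6) and (3.7) gives $\|b_B\|_{(r)}\le C_r$ for every $B$. The chain rule for relative entropy now yields
$$\mathbb E\,\mathrm{KL}(\rho\|\pi)=\tfrac12\sum_B\mathbb E|b_B|^2\le Ck\Sigma(f).$$
If $\Sigma(f)<1/k$, no cube at these levels is heavy, and $\rho=\pi$.

*The error.* Fix $J\le j\le J'$ and $x\in U_{j-1}\setminus U_j$, and put $t=2^{-js}$. By (3.6), $\phi_B(x)=0$ for every active cube of level greater than $j$. Thus
$$W(x)-v(x)=Z+Z',\qquad Z=2^{-(j+1)s}\sum_{B\in\mathcal D_{j+1}}\zeta_B\phi_B(x),$$
where $Z'$ is independent of $Z$. By (3.7) at level $j-1$ and the moment bounds on $b_B$, we have $\|Z'\|_{(r)}\le C_rt$.

The functions $\phi_B$ sum to $1$ with bounded overlap, so $\sum_B\phi_B(x)^2\asymp1$. Hence $Z$ is an isotropic Gaussian with variance of order $t^2$. The density of $Z+Z'$ at $z$ is at most
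$$Ct^{-d}\big(e^{-c|z|^2/t^2}+\mathbb P(|Z'|>|z|/2)\big)\le C_N\gamma_t(z),\qquad \gamma_t(z)=t^{-d}(1+|z|/t)^{-N}.$$
Choose $N>d+2$ with $\alpha(N-d)\ge2\alpha+d$. With $O_j=T(U_{j-1}\setminus U_j)$, the change of variables $y=T(x)$ gives
$$\mathbb E\int_{U_{j-1}\setminus U_j}|f(x+W(x))-f(T(x))|^2dx\le C\int\gamma_t(z)\int_{O_j}|f(y+z)-f(y)|^2dy\,dz.\tag{3.8}$$

Suppose that $O_j+[0,z]$ meets no heavy cube of $\mathcal D_j$. Then (3.2), with $n=\lceil|z|/t\rceil$, bounds the inner integral by $(1+|z|/t)^2\Sigma_j(f)$. Such $z$ contribute at most $C\Sigma_j(f)$ to (3.8).

If $\mathcal D_j$ has no heavy cube, this covers every $z$. Otherwise it covers $|z|\le2^{-j}$, by the choice of $K$. The remaining $z$ then contribute at most
$$C\int_{|z|>2^{-j}}\gamma_t\le C2^{-j\alpha(N-d)}\le C/m\le C/k\le C\Sigma_j(f).$$
Summing over $j$ proves the first bound in (3.5) with $\mathrm{id}+W$ in place of $S_\xi$.

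*The event $S_\xi\ne\mathrm{id}+W$.* On this event, $\|D(W-v)\|_\infty\ge1/C_0$. By (3.3),
$$\|D(W-v)\|_\infty\le C2^{-J\alpha}\Big(1+\max_{B\in\mathcal D_J}2^{Js}|c_B(\hat T-T)|\Big)+C\sum_{j=J}^{J'+1}2^{-j\alpha}\max_{B\in\mathcal D_j}|\xi_B|.$$
The variables inside the maxima have uniformly bounded moments of each order. For large $r$, the right side therefore has $\|\cdot\|_{(r)}$ norm at most $C_r2^{-J(\alpha-d/r)}$. So the event has probability at most $C/m$.

On this event the loss is $\|f-f\circ T\|^2\le1$. If $\mathcal D_J$ has a heavy cube, its contribution is at most $C/m\le C\Sigma_J(f)$. If not, the bounded Jacobian of $T$ and (3.2) give
$$\|f-f\circ T\|^2\le C\Big\|f-\int f\Big\|^2\le C\sup_{|z|\le\sqrt d}\|f(\cdot+z)-f\|^2\le C\kappa_m^{-2}\Sigma_J(f).$$
Since $1/m\le\kappa_m^2$, the contribution is again at most $C\Sigma_J(f)$. This proves the claim.

**Part (c): the estimator.** Put $\Lambda=\sup_{f\in\mathcal F}\Sigma(f)$. Take $\mathcal N$ and $\eta$ from Lemma II.1 with $n=\lfloor k/C_1\rfloor$, where $C_1$ is a large constant. We allow an arbitrary $f_T^*$ with values in $[0,1]$. For $F:\mathbb T^d\to[0,1]$, define
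$$\mathcal E(F)=\int(F-f_T^*)^2\mu,\qquad \mathcal L(F)=\sum_{i\le k}\big[(Y_i-F(X_i))^2-\varepsilon_i^2\big].$$
The estimators below depend on $\mathcal L$ only up to an additive constant, so they are functions of the data.

Let $u=F(X_i)-f_T^*(X_i)\in[-1,1]$. The $i$th summand is $u^2-2\varepsilon_iu$. Given $X_i$, its exponential moments at $-1/4$ and $1/4$ are $e^{-u^2/8}\le1-u^2/9$ and $e^{3u^2/8}\le1+u^2/2$. Therefore
$$\mathbb E\mathcal L(F)=k\mathcal E(F),\qquad \mathbb Ee^{-\mathcal L(F)/4}\le e^{-k\mathcal E(F)/9},\qquad \mathbb Ee^{\mathcal L(F)/4}\le e^{k\mathcal E(F)/2}.\tag{3.9}$$

Fix any $f_1\in\mathcal F$. Let $\rho$ be its law from the claim, and choose $f_0\in\mathcal N$ within $3\eta$ of $f_1$. By (3.4) and (3.5),
$$\mathbb E\int\mathcal E(f_0\circ S_\xi)\,d\rho\le C\big(\eta^2+\Lambda+\|f_T^*-f_1\circ T\|^2\big).\tag{3.10}$$
It suffices to bound the risk by a multiple of the right side.

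*Case $\Lambda\ge1/k$.* We use exponential weights, as in [22], [23]. Let $\lambda$ be the product of counting measure on $\mathcal N$ and $\pi$, and identify $(f,\xi)$ with $F=f\circ S_\xi$. Define
$$\hat F=\frac{\int Fe^{-\mathcal L(F)/4}d\lambda}{\int e^{-\mathcal L(F)/4}d\lambda}.$$
Two applications of Jensen's inequality give
$$\frac k{18}\mathcal E(\hat F)\le\log\int e^{k\mathcal E/18-\mathcal L/4}d\lambda-\log\int e^{-\mathcal L/4}d\lambda.$$

Condition on $\hat T$. By Jensen's inequality and (3.9), the first term on the right has expectation at most $\log\int e^{-k\mathcal E/18}d\lambda$. By (3.4),
$$\mathcal E(f\circ S_\xi)\ge c\|f-f_T^*\circ S_\xi^{-1}\|^2.$$
For large $C_1$, the first inequality in (2.1), applied for each $\xi$, bounds this expectation by $\log4$.

For the second term, keep only $f=f_0$ and change measure from $\pi$ to $\rho$:
$$-\log\int e^{-\mathcal L/4}d\lambda\le\tfrac14\int\mathcal L(f_0\circ S_\xi)\,d\rho+\mathrm{KL}(\rho\|\pi).$$
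Taking expectations,
$$\mathbb E\,\mathcal E(\hat F)\le\tfrac92\,\mathbb E\int\mathcal E(f_0\circ S_\xi)\,d\rho+\frac{18}k\big(\mathbb E\,\mathrm{KL}(\rho\|\pi)+\log4\big).$$
Now (3.5), (3.10) and $1/k\le\Lambda$ give the required bound.

*Case $\Lambda<1/k$, including $k=0$.* Here $\rho=\pi$. Draw one $\xi\sim\pi$, let $\hat f$ minimize $\mathcal L(f\circ S_\xi)$ over $\mathcal N$, and set $\hat F=\hat f\circ S_\xi$.

Condition on $(\hat T,\xi)$ and write $\mathcal E_f=\mathcal E(f\circ S_\xi)$. Markov's inequality, Cauchy–Schwarz and (3.9) give
$$\mathbb P(\hat f=f)\le\mathbb Ee^{[\mathcal L(f_0\circ S_\xi)-\mathcal L(f\circ S_\xi)]/8}\le e^{-k\mathcal E_f/18+k\mathcal E_{f_0}/4}.$$
If $\mathcal E_f\ge9\mathcal E_{f_0}$, this is at most $e^{-k\mathcal E_f/36}$. For those $f$, the triangle inequality and (3.4) also give $\mathcal E_f\asymp\|f-f_0\|^2$. For large $C_1$, the second inequality in (2.1) bounds the conditional expectation of $\mathcal E(\hat F)$ by $9\mathcal E_{f_0}+C\eta^2$. Taking expectations and using (3.10) completes the proof. ∎

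**Remark on Theorem III.1.** The sum in (3.1) has at most $2+\log_2(k\vee1)/d$ terms, so it exceeds the maximum by at most that factor. It has a single term when $k\le m^{d/(2\alpha+d)}$. We do not remove the logarithm for all classes, but it is absent in every example below.

The lower bound holds with $\nu$ known. The estimator uses $\nu$ only through $m$ source samples and the number $R_{\lfloor k/C\rfloor}(\mathcal F)$. It requires knowledge of $(\alpha,M)$, and we make no claim about its computational cost.

## IV. Examples

### A. An Arbitrary Frozen Model

Let $\omega(f,t)=\sup_{|z|\le t}\|f(\cdot+z)-f\|$ be the $L^2$ modulus of continuity.

**Corollary IV.1.** *For every Borel $f:\mathbb T^d\to[0,1]$ and every $k\le m$,*
$$c\,\omega\big(f,m^{-\frac{\alpha+1}d}\big)^2\le\mathcal M_{m,k}(\{f\})\le\mathcal M_{m,0}(\{f\})\asymp\omega\big(f,m^{-\frac{\alpha+1}{2\alpha+d}}\big)^2,$$
*with constants independent of $f$. In particular, $\mathcal M_{m,0}(\{f\})=O(\kappa_m^2)$ if and only if $f\in H^1$.*

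*Proof.* Let $t=2^{-js}$. Clearly $\sum_{B\in\mathcal D_j}V_f(B)\ge\omega(f,t)^2$. For the converse, compare both $f(y+z)$ and $f(y)$ with $f(y+u)$, and average over $|u|\le t$. This gives
$$V_f(B)\le Ct^{-d}\int_{|u|\le2t}\int_{3B}|f(y+u)-f(y)|^2dy\,du.$$
Since $\omega(f,2t)\le2\omega(f,t)$, we obtain
$$\sum_{B\in\mathcal D_j}V_f(B)\asymp\omega(f,2^{-js})^2.\tag{4.1}$$
For $k=0$, apply Theorem III.1 with $J'=J$.

The risk decreases with $k$, so it suffices to prove the first inequality for $k=m$. In that case $2^{-J'}\asymp m^{-1/d}$, and the truncation in $\Sigma_{J'}$ has no effect, so (4.1) applies again. The last assertion is the characterization of $H^1$ by $\omega(f,t)=O(t)$. ∎

For $f\in H^1$, the ratio $\omega(f,t)/t$ tends to $\max_{|e|=1}\|\partial_ef\|\asymp\|\nabla f\|$ as $t\to0$. The optimal error without labels is thus eventually of order $\|\nabla f\|\kappa_m$, however large the Lipschitz constant is.

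The dependence on the model can nevertheless be severe. The sawtooth $f(y)=\operatorname{dist}(2^Dy_1,\mathbb Z)$ is a ReLU network of bounded width and depth $O(D)$ [24], and $\omega(f,t)\asymp\min(1,2^Dt)$. Its transfer risk stays bounded below for $m\le2^{Dd/(\alpha+1)}$, although the network is known exactly.

### B. Hölder Models and Hard Classifiers

From here on, constants may depend on the model.

**Corollary IV.2.**

1. *Let $0<p\le1$. Suppose that $f$ is Hölder continuous with exponent $p$, and that $\omega(f,t)\ge ct^p$ for small $t$. Then*
$$\mathcal M_{m,k}(\{f\})\asymp\min\Big\{m^{-\frac{2p(\alpha+1)}{2\alpha+d}},\ k^{-\frac{2p(\alpha+1)}{2p(\alpha+1)+d}}\Big\}.$$
2. *If $f$ is the indicator of a Lipschitz domain with volume in $(0,1)$, then*
$$\mathcal M_{m,k}(\{f\})\asymp\min\Big\{m^{-\frac{\alpha+1}{2\alpha+d}},\ k^{-\frac{\alpha+1}{\alpha+d}}\Big\}.$$

*Proof.* Put $\ell=2^{-j}$. Suppose that $V_f\le v$ on $\mathcal D_j$, that $V_f$ is nonzero on at most $N$ cubes, and that $\sum_BV_f(B)\ge cNv$. Since $\min(V,1/k)\ge(V/v)\min(v,1/k)$ for $V\le v$, we then have $\Sigma_j(f)\asymp N\min(v,1/k)$.

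In case 1, this applies with $N=\ell^{-d}$ and $v\asymp\ell^{d+2ps}$, by (4.1). Thus $\Sigma_j\asymp\min\{\ell^{2ps},\ell^{-d}/k\}$.

In case 2, it applies with $N\asymp\ell^{1-d}$ and $v\asymp\ell^{d-1+s}$. Indeed, $\omega(f,t)^2$ is the $L^1$ modulus of a nonconstant indicator, and is at least $ct$ by subadditivity. Thus $\Sigma_j\asymp\min\{\ell^s,\ell^{1-d}/k\}$.

Both sequences decay geometrically on either side of their peak, which occurs at some $\ell\ge k^{-1/d}$. The sum over $J\le j\le J'$ is therefore comparable to the maximum. That maximum occurs at the peak if the peak has $\ell\le2^{-J}$, and at $j=J$ otherwise. ∎

Case 1 includes every nonconstant Lipschitz model ($p=1$), and Weierstrass functions when $p<1$. For $k=m$, its rate is always faster than the direct rate $m^{-2p/(2p+d)}$, and the labels improve the exponent exactly when $p<\alpha/(\alpha+1)$. In case 2 they improve it for every $\alpha$.

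### C. An Unknown Output Map

Let $f_S^*:\mathbb T^d\to[0,1]$ be continuous and affine on finitely many polyhedral pieces, with nonzero gradient on each. Let $\mathcal F_{\rm mon}$ consist of the functions $g\circ f_S^*$ with $g:[0,1]\to[0,1]$ nondecreasing. Let $\mathcal F_{\rm Lip}$ be the subclass in which $g$ is also $1$-Lipschitz.

**Corollary IV.3.** *For $d\ge4$,*
$$\mathcal M_{m,m}(\mathcal F_{\rm Lip})\asymp m^{-\min\left\{\frac{2(\alpha+1)}{2\alpha+d},\,\frac23\right\}},\qquad \mathcal M_{m,m}(\mathcal F_{\rm mon})\asymp m^{-\min\left\{\frac{\alpha+1}{\alpha+d},\,\frac{\alpha+2}{\alpha+d+2},\,\frac23\right\}}.$$

*Proof.* The law of $f_S^*$ has a bounded density, which is bounded below on an interval. Both classes therefore have $L^2$ metric entropy of order $1/\epsilon$, by the classical bounds for monotone and Lipschitz functions (see [25, Section 2.7]). Hence $R_m\asymp m^{-2/3}$ for both [26].

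For $\mathcal F_{\rm Lip}$, each $\Sigma_j$ is maximized by $g=\mathrm{id}$. The proof of Corollary IV.2 then applies with $p=1$.

For $\mathcal F_{\rm mon}$, write $f=g\circ f_S^*$ and $\ell=2^{-j}$. Let $o_B\le1$ be the mass that the Stieltjes measure $dg$ gives to the interval $f_S^*(\overline{3B})$. Each level set of $f_S^*$ meets at most $C\ell^{1-d}$ of these enlarged cubes, so $\sum_Bo_B\le C\ell^{1-d}$.

For each $u$, the set $\{y\in B:|f_S^*(y)-u|\le C\ell^s\}$ has volume at most $C\ell^{d-1+s}$. Integrating against $dg(u)$ gives
$$\int_B|f(y+z)-f(y)|\,dy\le C\ell^{d-1+s}o_B\qquad(|z|\le\ell^s).$$
The integrand is at most $o_B$, so $V_f(B)\le C\ell^{d-1+s}o_B^2$. Using also $\min(x,y)\le\sqrt{xy}$, we obtain
$$\Sigma_j(f)\le C\min\big\{\ell^s,\ m^{-1/2}\ell^{(s+1-d)/2},\ m^{-1}\ell^{-d}\big\}.$$
Consecutive terms cross at $\ell_1=m^{-1/(s+d-1)}$ and $\ell_2=m^{-1/(s+d+1)}$. No exponent of $\ell$ vanishes, because $\alpha$ is not an integer. Thus $\sum_j\Sigma_j(f)\le C(\ell_1^s+\ell_2^{s+1})$.

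For the lower bound, first let $g$ have one unit jump, at a value taken in the interior of an affine piece. At a scale $\ell\asymp\ell_1$ in the range of (3.1), at least $c\ell^{1-d}$ cubes have $V_f(B)\ge c\ell^{d-1+s}\asymp1/m$. This gives $\Sigma_j\ge c\ell_1^s$.

The term $\ell_2^{s+1}$ is larger only when $s>d-1\ge3$. In that case $s+d+1\le2\alpha+d$, so a scale $\ell\asymp\ell_2$ also lies in the range of (3.1). Take the staircase $g(u)=a\ell\lfloor u/(a\ell)\rfloor$ with $a$ a small constant. Every cube well inside an affine piece is crossed near its center by a jump of height $a\ell$. So at least $c\ell^{-d}$ cubes have $V_f(B)\ge c\ell^{d+1+s}\asymp1/m$, and $\Sigma_j\ge c\ell_2^{s+1}$. ∎

The first rate shows that the bound of [1] is sharp under Lipschitz assumptions whenever $\kappa_m\ge m^{-1/3}$. Otherwise, learning $g$ from noisy labels dominates; the $m^{-1/2}$ term in [1] presupposes samples from the law of $f_T^*(X)$. The second rate shows that an irregular output map also increases the cost of the unknown input map. The worst output map for that cost is a single threshold when $\alpha<d-2$, and a fine staircase when $\alpha>d-2$.
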